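\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\n}{\noindent}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sing}{Sing}

\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{A sharp directional Faber-Krahn inequality and facets of first eigenfunctions for operators generated by asymmetric seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule \vspace{0.2cm}

\n {\bf Abstract}

Let $u$ minimize the $L^p$ Rayleigh quotient of a non-zero asymmetric seminorm on a bounded domain of $\R^n$, with least level $\lambda$. We prove that the distribution of the direction of $\nabla u$ is bounded below by $c_{n,p}\lambda^{-n/p}$ times the cone-volume measure of the Wulff shape. The explicit constant $c_{n,p}$ is optimal for all $n\geq 2$ and $p>1$, and for $p\leq n$ it is optimal for each strictly convex even norm separately. For the Laplacian in the plane, squares are the only extremal domains satisfying the Wiener condition. As an application we determine all asymmetric norms whose least level is a fundamental frequency, in the sense of Haddad, Horta and Montenegro, on at least one domain. In the plane this property turns out not to depend on the domain. In each dimension $n\geq3$ we give a norm for which it does.

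\vspace{0.5cm}
\hrule

\section{Overview and main statements}\label{sec1}

Sharp inequalities in spectral optimization usually compare a first eigenvalue with a single number attached to the domain, such as its volume. For an anisotropic operator it is natural to ask also how this volume is shared among the directions taken by the gradient of a first eigenfunction.

We adopt the setting of Haddad, Horta and Montenegro \cite{HHM}. Let $\mathscr H$ be the class of asymmetric seminorms, that is, of non-negative, convex and positively $1$-homogeneous functions $H\colon\R^n\to\R$. Those which vanish only at the origin are the asymmetric norms and form the class $\mathscr H_P$. Throughout, $p>1$ and $p'=p/(p-1)$. For $H\in\mathscr H\setminus\{0\}$ and a bounded domain $\Omega\subset\R^n$, consider the least energy level
\[
\lambda_p^H(\Omega):=\inf_{u\in W_0^{1,p}(\Omega)\setminus\{0\}}\frac{\int_\Omega H^p(\nabla u)\,dx}{\int_\Omega|u|^p\,dx}.
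\]
It is positive, by \cite[Theorem 1.1]{HHM} applied on parallel lines. A function attaining the infimum is called a {\it minimizer}. The level is said to be a {\it fundamental frequency} if there is a non-zero $u\in W_0^{1,p}(\Omega)$ such that $H$ is differentiable at $\nabla u(x)$ for almost every $x$ with $\nabla u(x)\ne0$ and
\begin{equation}\label{EL}
-\Delta_p^Hu:=-\dv\left(H^{p-1}(\nabla u)\nabla H(\nabla u)\right)=\lambda_p^H(\Omega)|u|^{p-2}u
\end{equation}
weakly in $\Omega$, the vector field being zero where $\nabla u=0$. Testing \eqref{EL} with $u$ shows that $u$ is then a minimizer. For the Euclidean norm we write $\lambda_{1,p}(\Omega)$.

The Wulff shape of $H$ is the compact convex set
\[
K:=\{z\in\R^n:\ z\cdot\xi\le H(\xi)\ \text{for all}\ \xi\in\R^n\}.
\]
For $H\in\mathscr H_P$, the anisotropic Faber-Krahn inequality reads
\begin{equation}\label{FK}
\lambda_p^H(\Omega)^{n/p}\,|\Omega|\ \geq\ \lambda_{1,p}(B)^{n/p}\,|K|,
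\end{equation}
where $B$ is the Euclidean unit ball. See \cite{BFK} for even $H$. In general it follows from the Pólya-Szeg\H{o} inequality of \cite{VS}, applied to $u^+(x)$ and to $u^-(-x)$.

Two results of \cite{HHM} go beyond \eqref{FK} in that they involve individual directions. The first one (Theorem 1.1 there) concerns $n=1$ and $H(t)=at^++bt^-$ with $a,b>0$. It shows that a minimizer on $(-T,T)$ increases on an interval of length $2aT/(a+b)$ and decreases on one of length $2bT/(a+b)$. The second one (Theorem 1.2 there, and \cite[Theorem 1.1]{HM} for even norms) concerns $n=2$ and $H\in\mathscr H_P$. It shows that the level is a fundamental frequency on every bounded domain exactly when $H$ is $C^1$ away from the origin. The necessity is proved on one domain, the Wulff shape, where rearrangement forces $\nabla u$ to point in a direction of non-differentiability on a set of positive area. Two questions arise:
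\begin{enumerate}[label=(\Roman*)]
\item\label{QI} Is there a lower bound, valid on all domains, for the volume of the set where the gradient of a minimizer points in prescribed directions? What is its optimal constant?
\item\label{QII} Is the obstruction found on the Wulff shape present on every domain? What becomes of it when $n\geq3$?
\end{enumerate}

In order to state the answers, we associate to a Borel set $\omega\subset\s^{n-1}$ the cone $C(\omega)=\{t\theta:\,t>0,\ \theta\in\omega\}$ and the quantities
\begin{align*}
\mu_u(\omega)&:=\left|\{x\in\Omega:\ \nabla u(x)\in C(\omega)\}\right|,\\
V_H(\omega)&:=\left|\{tz:\ 0\le t\le1,\ z\in\partial K\ \text{has an outer normal in}\ \omega\}\right|.
\end{align*}
The second one is the cone-volume measure of $K$ (see \cite{Sch}), whose total mass is $|K|$. We also set
\[
c_{n,p}:=n^{n+1}\int_0^\infty\frac{r^{n-1}\,dr}{\left(1+(p-1)r^{p'}\right)^n}
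=\frac{n^{n+1}}{p'\,(p-1)^{n/p'}}\,\frac{\Gamma(n/p)\,\Gamma(n/p')}{\Gamma(n)}.
\]

Our first result answers \ref{QI} with no regularity assumption on $H$ or on $\Omega$.

\begin{teor}[directional Faber-Krahn inequality]\label{T1}
Let $n\ge2$, let $p>1$, let $H\in\mathscr H\setminus\{0\}$ and let $\Omega\subset\R^n$ be a bounded domain. Every minimizer $u$ of $\lambda_p^H(\Omega)$ satisfies
\begin{equation}\label{DFK}
\lambda_p^H(\Omega)^{n/p}\,\mu_u(\omega)\ \geq\ c_{n,p}\,V_H(\omega)
\end{equation}
for every Borel set $\omega\subset\s^{n-1}$.
\end{teor}

For $n=1$ we have $V_H(\{1\})=a$, $V_H(\{-1\})=b$ and $c_{1,p}=T\lambda_{1,p}(-T,T)^{1/p}$, so the one-dimensional theorem of \cite{HHM} gives \eqref{DFK} with equality. For $n\ge2$ one might expect the Wulff shape to be extremal, as it is in \eqref{FK}. Its constant is $\lambda_{1,2}(B)\approx5.78$ when $n=p=2$, whereas $c_{2,2}=4$. The next result shows that $c_{n,p}$ is nevertheless the right constant.

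\begin{teor}[optimality]\label{T2}
Let $n\ge2$, let $p>1$ and let $c>c_{n,p}$. Inequality \eqref{DFK} fails with $c$ in place of $c_{n,p}$, for some minimizer, in each of the following situations:
\begin{itemize}
\item[(i)] $H$ is the $\ell^p$ norm, $\Omega=(-1,1)^n$ and $\omega$ is a small neighborhood of the direction of $(1,\dots,1)$;
\item[(ii)] $p\le n$, $H\in\mathscr H_P$ is any even norm with strictly convex unit ball, $\theta\in\s^{n-1}$ is any direction, $\omega$ is a suitable neighborhood of $\theta$, as small as we wish, and $\Omega$ is a suitable bounded domain. If $V_H(\{\theta\})>0$, one can also take $\omega=\{\theta\}$.
\end{itemize}
\end{teor}

For the Laplace operator in the plane, \eqref{DFK} becomes $\lambda_{1,2}(\Omega)\mu_u(\omega)\geq2\,{\cal H}^1(\omega)$, and the extremal domains can be identified.

\begin{teor}\label{T3}
Let $\Omega\subset\R^2$ be a bounded domain whose boundary satisfies the Wiener condition and let $u$ be a positive first Dirichlet eigenfunction of $-\Delta$ in $\Omega$. Then
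\[
\inf_{{\cal H}^1(\omega)>0}\frac{\lambda_{1,2}(\Omega)\,\mu_u(\omega)}{{\cal H}^1(\omega)}\geq2,
\]
and equality holds if and only if $\Omega$ is a square.
\end{teor}

We now turn to \ref{QII}. Denote by $\Sing(H)$ the Borel set of points of $\s^{n-1}$ at which $H$ is not differentiable.

\begin{teor}\label{T4}
Let $n\ge2$, let $p>1$ and let $H\in\mathscr H_P$. The following are equivalent:
\begin{itemize}
\item[(a)] $\lambda_p^H(\Omega)$ is a fundamental frequency for some bounded domain $\Omega\subset\R^n$;
\item[(b)] $\lambda_p^H(\Omega)$ is a fundamental frequency when $\Omega$ is the interior of $-K$;
\item[(c)] $V_H(\Sing(H))=0$.
\end{itemize}
\end{teor}

In the plane, a single corner of $H$ produces a facet of definite size on every domain.

\begin{cor}\label{C1}
Let $p>1$, let $\Omega\subset\R^2$ be any bounded domain and let $H\in\mathscr H$. Assume that $\theta\in\Sing(H)$ and $H(\theta)>0$, and let $\ell>0$ be the length of the edge of $K$ with outer normal $\theta$. Then every minimizer $u$ satisfies
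\[
\left|\{x\in\Omega:\ \nabla u(x)\ \text{is a positive multiple of}\ \theta\}\right|\geq\frac{c_{2,p}}{2}\,H(\theta)\,\ell\,\lambda_p^H(\Omega)^{-2/p},
\]
and $\lambda_p^H(\Omega)$ is not a fundamental frequency. In particular, for each fixed $\Omega$ and $H\in\mathscr H_P$, the level $\lambda_p^H(\Omega)$ is a fundamental frequency if and only if $H\in C^1(\R^2\setminus\{0\})$.
\end{cor}

Thus ``every domain'' can be replaced by ``some domain'' in \cite[Theorem 1.2]{HHM}. Our last result shows that this improvement stops at dimension two.

\begin{teor}\label{T5}
For each $n\geq3$ there is an even norm $H\in\mathscr H_P$ such that, for every $p>1$, the level $\lambda_p^H(\Omega)$ is a fundamental frequency when $\Omega$ is the interior of $K$, and is not a fundamental frequency for any bounded convex domain $\Omega$ of class $C^1$.
\end{teor}

Two points are left open. We do not know whether, for $n\ge3$, an asymmetric norm having a fundamental frequency on every domain must be $C^1$ away from the origin. Nor do we determine the best constant in \eqref{DFK} for a fixed $H$ outside the cases of Theorem \ref{T2}.

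Let us comment on earlier work and on the methods. That corners of an energy density create flat pieces is a familiar principle for crystalline surface energies \cite{Tay,FM}. For the present eigenvalue problem we know of no such result other than those on the Wulff shape quoted above. Theorem \ref{T1} rests on Cabré's idea \cite[Theorem 2.1]{Cab} of applying the Alexandroff-Bakelman-Pucci method to the logarithm of a first eigenfunction. See \cite{CRS} for the use of that method with anisotropic perimeters. For the Laplacian on a smooth domain, \eqref{DFK} follows from Cabré's computation by restricting the slopes to a cone and keeping track of the constants. For general $H$, minimizers need not be $C^1$ and we have no uniqueness theorem at our disposal (see the discussion in \cite{MRS}), so we reach each of them by a penalization in the spirit of \cite{Eke}. Cabré asks in \cite[Open Problem 1]{Cab} whether his method can give the sharp Faber-Krahn constant. By Theorem \ref{T3}, in the plane it cannot do so by estimating each direction separately. Theorem \ref{T2}(ii) combines an explicit subsolution with perforated domains of the type introduced in \cite{CM} (see also \cite{DM,AB}).

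The paper is organized as follows.
\begin{description}
\item[Section~\ref{sec2}:] We prove the directional inequality.
\item[Section~\ref{sec3}:] We study cubes and prove the rigidity of the square.
\item[Section~\ref{sec4}:] We show that the constant is optimal for a fixed norm.
\item[Section~\ref{sec5}:] We deal with fundamental frequencies and question \ref{QII}.
\end{description}

\section{The directional inequality for $n\geq2$}\label{sec2}

Set $F=H^p/p$, let $F^*$ be its Legendre transform and let $H^\circ$ be the Minkowski functional of $K$, which may take the value $+\infty$. We call $H$ {\it regular} if $H\in\mathscr H_P$ and, away from the origin, $H$ is smooth and $D^2(H^2)$ is positive definite. The following facts of convex analysis (see \cite{Roc,Sch}) will be used repeatedly.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} For $\xi\ne0$, the subdifferential $\partial H(\xi)$ is the face of $K$ with outer normal $\xi$, and $\partial F(\xi)=H^{p-1}(\xi)\,\partial H(\xi)$. Moreover, $pF^*=(p-1)(H^\circ)^{p'}$, and $pF^*(z)=(p-1)H^p(\xi)$ whenever $z\in\partial F(\xi)$.

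\item\label{P2} Let $Z(\omega)$ be the set of interior points of $\{F^*<\infty\}$ at which $F^*$ is differentiable with gradient in $C(\omega)$. It is a cone and $|Z(\omega)\cap rK|=r^nV_H(\omega)$. Integrating in $r=H^\circ(z)$, we get for every $\lambda>0$
\[
\int_{Z(\omega)}\frac{n^n\,dz}{(\lambda+pF^*(z))^n}=c_{n,p}\,\lambda^{-n/p}\,V_H(\omega).
\]

\item\label{P3} Let $f_k\geq f$ be finite convex functions on $\R^n$, with $f_k$ strictly convex and $f_k\to f$ locally uniformly. In the interior of $\{f^*<\infty\}$ we have $f_k^*\to f^*$, the gradients $\nabla f_k^*$ are locally uniformly bounded, and $\nabla f_k^*\to\nabla f^*$ wherever $f^*$ is differentiable. Indeed, for $z$ in a compact subset of that interior, $z\cdot\xi-f_k(\xi)\le z\cdot\xi-f(\xi)\le C-|\xi|/C$. So the maximum points of $z\cdot\xi-f_k(\xi)$ stay bounded and accumulate only at maximum points of $z\cdot\xi-f(\xi)$.

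\item\label{P4} Every $H\in\mathscr H$ is the uniform limit on $\s^{n-1}$ of regular anisotropies $H_k>H$, which can be taken even if $H$ is even. We write $F_k=H_k^p/p$. The map $\nabla F_k$ is a homeomorphism of $\R^n$ with inverse $\nabla F_k^*$, and for each $k$ the eigenvalues of $D^2F_k(\xi)$ are comparable to $|\xi|^{p-2}$.
\end{enumerate}

We also need an identity. Let $H$ be regular and let $v>0$ be a $C^2$ function with $\xi:=\nabla\log v\neq0$. Put $A=D^2F(\xi)$ and $M=-D^2\log v$. The field $z=\nabla F(\xi)=v^{1-p}\nabla F(\nabla v)$ satisfies $-Dz=AM$, and taking its divergence yields
\begin{equation}\label{trace}
\tr(AM)=\frac{-\Delta_p^Hv}{v^{p-1}}+(p-1)H^p(\xi).
\end{equation}

The next lemma approximates an arbitrary minimizer by solutions of regular problems. Functions are always extended by zero.

\begin{lema}\label{L1}
Let $u$ be a minimizer of $\lambda=\lambda_p^H(\Omega)$ and let $H_k$ be as in \ref{P4}. Up to a subsequence, there are smooth open sets $\Omega_k\subset\Omega$, numbers $\delta_k\to0$ and functions $u_k\in C^1(\overline{\Omega}_k)$ vanishing on $\partial\Omega_k$ such that:
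\begin{itemize}
\item[(i)] $u_k\to u$ almost everywhere;
\item[(ii)] in the open set $\{u_k>0,\ \nabla u_k\ne0\}$, the function $u_k$ is of class $C^2$ and $-\Delta_p^{H_k}u_k\le\lambda u_k^{p-1}+\delta_k$.
\end{itemize}
\end{lema}

\begin{proof}
Take non-zero $\phi_k\in C_0^\infty(\Omega)$ converging to $u$ in $W_0^{1,p}(\Omega)$ and smooth open sets $\Omega_k\subset\Omega$ containing their supports. Since $H_k>H$ on the sphere, the definition of $\lambda$ gives constants $c_k>0$ such that
\[
J_k(v):=\frac1p\int_\Omega\left(H_k^p(\nabla v)-\lambda|v|^p\right)dx\geq c_k\int_\Omega|\nabla v|^p\,dx
\]
on $W_0^{1,p}(\Omega)$. As $u$ is a minimizer, the positive numbers $\delta_k:=J_k(\phi_k)^{1/2}$ tend to zero. Let $\Phi(t)=\sqrt{1+t^2}-1$. By the direct method, the functional
\[
J_k(v)+\delta_k\int_\Omega\Phi(v-\phi_k)\,dx
\]
has a minimum point $u_k$ in $W_0^{1,p}(\Omega_k)$. Comparison with $\phi_k$ gives $\int_\Omega\Phi(u_k-\phi_k)\,dx\le\delta_k$. Hence $u_k\to u$ in measure, and (i) holds for a subsequence. Moreover,
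\[
-\Delta_p^{H_k}u_k=\lambda|u_k|^{p-2}u_k-\delta_k\Phi'(u_k-\phi_k)\quad\text{in}\ \Omega_k,
\]
with $|\Phi'|\le1$. So $u_k$ is bounded, by Moser iteration, and $u_k\in C^{1,\alpha}(\overline\Omega_k)$ for some $\alpha>0$, by \cite{Tol,Lie}. Where $u_k>0$ and $\nabla u_k\ne0$, the equation is locally uniformly elliptic with a $C^1$ right-hand side, and Schauder theory gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $K$ has interior points, since otherwise $V_H=0$. The change $u(x)\mapsto-u(-x)$, $\Omega\mapsto-\Omega$ preserves both $\lambda=\lambda_p^H(\Omega)$ and $\mu_u$, so we may also assume that $u^+\neq0$. Let $u_k$ be given by Lemma \ref{L1}. Then $\max u_k\geq\kappa_0$ for some $\kappa_0>0$ and all large $k$. Fix a continuous function $\phi\geq0$ whose support is a compact set $E\subset\{0<|\xi|\le R\}$.

\medskip
\n\textbf{First step:} We estimate the contact set of $u_k$. Write $\xi_k=\nabla u_k/u_k$ where $u_k>0$. Let $\Gamma_k$ be the set of points $x$ such that $u_k(x)>0$, $\xi_k(x)\in E$ and
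\begin{equation}\label{contact}
u_k(y)\le u_k(x)\,e^{\xi_k(x)\cdot(y-x)}\quad\text{for all}\ y\in\R^n.
\end{equation}
For each $\xi\in E$, the function $u_k(y)e^{-\xi\cdot y}$ attains a positive maximum in $\Omega_k$. Hence $\xi_k(\Gamma_k)=E$. Also, \eqref{contact} gives $u_k\geq\kappa:=\kappa_0e^{-R\,{\rm diam}\,\Omega}$ on $\Gamma_k$.

Let $z_k=\nabla F_k\circ\xi_k$ and $\lambda_k=\lambda+\delta_k\kappa^{1-p}$. On $\Gamma_k$ the matrix $-D^2\log u_k$ is positive semidefinite, so the eigenvalues of $-Dz_k$ are real and non-negative. By \eqref{trace}, \ref{P1} and the arithmetic-geometric mean inequality,
\[
|\det Dz_k|\le\left(\frac{\lambda_k+pF_k^*(z_k)}{n}\right)^n\quad\text{on}\ \Gamma_k.
\]
Since $z_k(\Gamma_k)=\nabla F_k(E)$ and $\xi_k=\nabla F_k^*\circ z_k$, the area formula gives
\begin{equation}\label{ABP}
\int_{\Gamma_k}\phi(\xi_k(x))\,dx\geq\int_{\R^n}\frac{n^n\,\phi(\nabla F_k^*(z))}{(\lambda_k+pF_k^*(z))^n}\,dz.
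\end{equation}

\medskip
\n\textbf{Second step:} We pass to the limit. Almost every $x\in\Omega$ is a point where $u_k(x)\to u(x)$ and $u$ is approximately differentiable with approximate gradient $\nabla u(x)$. Suppose that such a point lies in $\Gamma_k$ along a subsequence and that $\xi_k(x)\to\xi$ along it. Then $u(x)\geq\kappa$ and, by \eqref{contact},
\[
u(y)\le u(x)\,e^{\xi\cdot(y-x)}\quad\text{for almost every}\ y.
\]
Thus $(\nabla u(x)-u(x)\xi)\cdot(y-x)\le o(|y-x|)$ on a set of density one at $x$, which forces $\xi=\nabla u(x)/u(x)$. Since $E$ is compact, this proves that
\[
\limsup_{k\to\infty}\ \chi_{\Gamma_k}\,\phi(\xi_k)\le\chi_{\{u>0\}}\,\phi(\nabla u/u)\quad\text{almost everywhere}.
\]
We apply the reverse Fatou lemma to the left-hand side of \eqref{ABP}, and Fatou's lemma with \ref{P3} to the right-hand side. The result is
\[
\int_{\{u>0\}}\phi\left(\frac{\nabla u}{u}\right)dx\geq\int_{{\rm int}\{F^*<\infty\}}\frac{n^n\,\phi(\nabla F^*(z))}{(\lambda+pF^*(z))^n}\,dz.
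\]
As $\phi$ is arbitrary, this is an inequality between two finite Borel measures on $\R^n\setminus\{0\}$. Evaluating them on $C(\omega)$ and using \ref{P2}, we obtain \eqref{DFK}.
\end{proof}

\section{Optimality of the constant: cubes}\label{sec3}

This section contains the proofs of Theorems \ref{T2}(i) and \ref{T3}. Both come from the equality case of the arithmetic-geometric mean inequality used above.

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Let $\varphi_p>0$ be a first eigenfunction of $-\Delta_p$ on $(-1,1)$ and let $\Lambda$ be its eigenvalue. The one-dimensional Poincaré inequality in each variable shows that $\lambda_p^H(\Omega)=n\Lambda$ and that $u(x)=\prod_i\varphi_p(x_i)$ is a minimizer. The function $\zeta=|\varphi_p'|^{p-2}\varphi_p'/\varphi_p^{p-1}$ solves
\[
-\zeta'=\Lambda+(p-1)|\zeta|^{p'}
\]
and is a diffeomorphism from $(-1,1)$ onto $\R$. The change of variables $z=\nabla F(\nabla\log u)=(\zeta(x_1),\dots,\zeta(x_n))$ gives
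\[
\mu_u(\omega)=\int_{Z(\omega)}\ \prod_{i=1}^n\frac1{\Lambda+(p-1)|z_i|^{p'}}\ dz.
\]
Let $0<\eta<1$. If $\omega$ is a small enough neighborhood of the diagonal direction, then $|z_i|^{p'}\geq\frac{1-\eta}n\sum_j|z_j|^{p'}$ on $Z(\omega)$ for each $i$. Since $pF^*(z)=(p-1)\sum_j|z_j|^{p'}$, the integrand is at most $(1-\eta)^{-n}n^n(n\Lambda+pF^*(z))^{-n}$. By \ref{P2},
\[
\lambda_p^H(\Omega)^{n/p}\mu_u(\omega)\le(1-\eta)^{-n}c_{n,p}V_H(\omega).
\]
As $V_H(\omega)>0$, it suffices to take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The inequality is Theorem \ref{T1}. Equality for squares follows from Theorem \ref{T2}(i) and invariance under similarities. Conversely, assume that the infimum equals $2$, and rescale so that $\lambda_{1,2}(\Omega)=2$. The function $u$ is analytic in $\Omega$. By the Wiener condition, it is continuous in $\overline\Omega$ and vanishes on $\partial\Omega$. Set $M=-D^2\log u$, so that $\tr M=2+|\nabla\log u|^2$.

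For $\xi\in\R^2$, let $J(\xi)$ be the largest value of $\det M$ among the maximum points of $u(y)e^{-\xi\cdot y}$. For bounded $\xi$ these points stay in a compact subset of $\Omega$. Hence $J$ is upper semicontinuous, and $0\le J(\xi)\le(2+|\xi|^2)^2/4$. The area formula, applied to $\nabla\log u$ on the set of all these maximum points, gives $\mu_u(\omega)\geq\int_{C(\omega)}(J+\tau)^{-1}d\xi$ for every $\tau>0$. Letting $\tau\to0$, we get
\[
\mu_u(\omega)\geq\int_\omega I(\theta)\,d{\cal H}^1(\theta),\qquad
I(\theta):=\int_0^\infty\frac{t\,dt}{J(t\theta)}\geq\int_0^\infty\frac{4t\,dt}{(2+t^2)^2}=1.
\]
Our assumption implies that $\inf I=1$. By Fatou's lemma $I$ is lower semicontinuous, so $I(\theta)=1$ for some $\theta$. Therefore, for almost every $t>0$ there is a maximum point $x_t$ of $u(y)e^{-t\theta\cdot y}$ with
\[
\nabla\log u(x_t)=t\theta\quad\text{and}\quad M(x_t)=\tfrac12(2+t^2)\,{\rm Id}.
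\]
Choose such values $t_j\downarrow0$ with $x_{t_j}\to x_0\in\Omega$. After a rigid motion and a normalization, we have $x_0=0$, $\theta=(1,1)/\sqrt2$ and $u(0)=1$.

Since $M(0)={\rm Id}$, the map $\nabla\log u$ is an analytic diffeomorphism near $0$. Let $\gamma(t)$ be the local preimage of $t\theta$. The identity $M(\gamma(t))=\frac12(2+t^2)\,{\rm Id}$ holds at $t_j$ for large $j$, hence for all small $t$ by analyticity. Differentiating $\nabla\log u(\gamma(t))=t\theta$, we find $\gamma'(t)=-2\theta/(2+t^2)$. It follows that
\[
\nabla\log u(s,s)=-(\tan s,\tan s)\quad\text{for small}\ |s|.
\]
So $u$ and $\cos x_1\cos x_2$ are analytic solutions of $\Delta v+2v=0$ with the same Cauchy data on a segment, and they coincide in $\Omega$. Since $\Omega$ is connected and $u>0$, we have $\Omega\subset(-\pi/2,\pi/2)^2$. Since $u=0$ on $\partial\Omega$, this inclusion is an equality.
\end{proof}

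\section{Optimality of the constant: a fixed norm}\label{sec4}

Here we prove Theorem \ref{T2}(ii). Throughout the section $H$ is an even norm with strictly convex unit ball. Thus $F$ is strictly convex and $\partial K$ is of class $C^1$.

We first show that suitable subsolutions are limits of minimizers on perforated domains, and then construct a subsolution which is almost extremal. Call a triple $(D,w,z)$ {\it admissible} if:
\begin{enumerate}[label=(\Alph*)]
\item\label{A} $D$ is a bounded convex domain, and $w$ is Lipschitz in $\overline D$, positive in $D$ and zero on $\partial D$;
\item\label{B} $z\in L^\infty_{loc}(D;\R^n)$ and $z\in\partial F(\nabla\log w)$ almost everywhere;
\item\label{C} $0\le-\dv z\le1+(p-1)H^p(\nabla\log w)$ in the sense of distributions.
\end{enumerate}

\subsection{Perforated domains}

\begin{propo}\label{Pperf}
Let $1<p\le n$ and let $(D,w,z)$ be admissible. There are domains $\Omega_j\subset D$ and minimizers $u_j$ of $\lambda_p^H(\Omega_j)$ such that $\lambda_p^H(\Omega_j)\to1$ and $\nabla u_j\to\nabla w/\|w\|_p$ almost everywhere in $D$.
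\end{propo}

\begin{proof}
Write $\xi=\nabla\log w$. By \ref{C}, the potential $U:=1+(p-1)H^p(\xi)+\dv z$ is a non-negative, locally bounded function in $D$. For $0\le v\in W_0^{1,p}(D)$, set
\begin{align*}
{\cal J}(v)&=\int_D\left(H^p(\nabla v)+Uv^p-v^p\right)dx,\\
{\cal R}(v)&=p\left(F(\nabla v)+F^*(v^{p-1}z)-v^{p-1}z\cdot\nabla v\right)\geq0.
\end{align*}

\n\textbf{First step:} We use Picone's identity (cf.\ \cite{AH}). If $v$ has compact support in $D$, then \ref{P1} and an integration by parts give ${\cal J}(v)=\int_D{\cal R}(v)\,dx$. For general $v$, apply this to $\min\{v,\phi_k\}$, where $0\le\phi_k\in C_0^\infty(D)$ converge to $v$ in $W_0^{1,p}(D)$. Fatou's lemma yields
\[
{\cal J}(v)\geq\int_D{\cal R}(v)\,dx\geq0.
\]
If ${\cal J}(v)=0$, then $v^{p-1}z$ belongs to both $\partial F(\nabla v)$ and $\partial F(v\xi)$ almost everywhere. Strict convexity gives $\nabla v=v\xi$, so $v$ is a multiple of $w$. Finally, ${\cal R}((w-\tau)^+)$ is uniformly bounded and tends to ${\cal R}(w)=0$ as $\tau\downarrow0$, so
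\begin{equation}\label{wtau}
{\cal J}((w-\tau)^+)\to0.
\end{equation}

\n\textbf{Second step:} We construct the domains. For small $h>0$, consider the closed cubes $Q\subset D$ of a grid of side $h$. Let $x_Q$ be the center of $Q$ and let $U_Q=\min\{h^{-1},h^{-n}\int_QU\,dx\}$. When $U_Q>0$, define $r_Q\in(0,h)$ by
\begin{equation}\label{radius}
n|K|\left(\int_{r_Q}^ht^{-\frac{n-1}{p-1}}\,dt\right)^{1-p}=U_Qh^n.
\end{equation}
This is possible because $p\le n$. After scaling, \eqref{radius} becomes
\[
\int_{r_Q/h}^1t^{-\frac{n-1}{p-1}}\,dt=\left(\frac{n|K|}{U_Qh^p}\right)^{\frac1{p-1}}\geq\frac{(n|K|)^{\frac1{p-1}}}{h}.
\]
Hence $r_Q/h\to0$ uniformly in $Q$. Also, for fixed $\gamma\in(0,1)$, replacing the upper limit $h$ by $\gamma h$ changes the integral in \eqref{radius} by a factor $1+o(1)$, uniformly in $Q$. Let $\Omega_h$ be $D$ minus the holes $x_Q+r_QK$. For small $h$ these are finitely many disjoint convex bodies inside $D$, so $\Omega_h$ is a domain.

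Fix $\gamma$ so small that $W_Q:=x_Q+\gamma hK$ lies in the interior of $Q$. Let $W_h=\bigcup_QW_Q$, so that $|W_h|\le\gamma^n|K||D|$. The domains $\Omega_h$ do not depend on $\gamma$. We use polar coordinates $x=x_Q+ty$ with $y\in\partial K$, in which $dx=n|K|t^{n-1}\,dt\,d\varsigma(y)$ for a probability measure $\varsigma$.

\medskip
\n\textbf{Third step:} We bound the level from above. Let $\zeta_h$ vanish on the holes, let
\[
\zeta_h(x_Q+ry)=\int_{r_Q}^rt^{-\frac{n-1}{p-1}}\,dt\ \Big/\int_{r_Q}^{\gamma h}t^{-\frac{n-1}{p-1}}\,dt\qquad(r_Q\le r\le\gamma h)
\]
around each hole, and let $\zeta_h=1$ elsewhere. Then $\int_{W_Q}H^p(\nabla\zeta_h)\,dx=(1+o(1))U_Qh^n$. For $\phi=(w-\tau)^+$ with $\tau>0$ small, it follows that $\int_D\phi^pH^p(\nabla\zeta_h)\,dx\to\int_DU\phi^p\,dx$. Moreover, $\phi\zeta_h\in W_0^{1,p}(\Omega_h)$ and
\begin{align*}
\int_DH^p(\nabla(\phi\zeta_h))\,dx&\le\int_DH^p(\nabla\phi)\,dx+\left(C|W_h|^{1/p}+\|\phi H(\nabla\zeta_h)\|_p\right)^p,\\
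\int_D(\phi\zeta_h)^p\,dx&\geq\int_D\phi^p\,dx-C|W_h|.
\end{align*}
Letting successively $h$, $\gamma$ and $\tau$ tend to zero and using \eqref{wtau}, we get
\begin{equation}\label{limsup}
\limsup_{h\to0}\lambda_p^H(\Omega_h)\le1.
\end{equation}

\n\textbf{Fourth step:} We prove the convergence of minimizers. Since $H$ is an even norm, there is a minimizer $u_h\geq0$ on $\Omega_h$ with $\|u_h\|_p=1$. Along a sequence $h\to0$, we have $u_h\to u$ weakly in $W_0^{1,p}(D)$ and strongly in $L^p(D)$. On almost every ray leaving a hole, Hölder's inequality and \eqref{radius} give
\[
U_Qh^n\,u_h(x_Q+ry)^p\le n|K|\int_0^{\gamma h}H^p(\nabla u_h(x_Q+ty))\,t^{n-1}\,dt\qquad(0\le r\le\gamma h).
\]
Averaging over $W_Q$ and summing over $Q$, we obtain
\[
\int_D\rho_hu_h^p\,dx\le\int_{W_h}H^p(\nabla u_h)\,dx,\qquad\rho_h:=\sum_Q\frac{U_Q}{\gamma^n|K|}\chi_{W_Q}.
\]
On a fixed compact subset of $D$ and for small $h$, the function $\rho_h$ is uniformly bounded and has the same integral as $U$ over each cube. So $\rho_h\to U$ weakly$^*$ there, and
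\begin{equation}\label{inside}
\int_DUu^p\,dx\le\liminf_{h\to0}\int_{W_h}H^p(\nabla u_h)\,dx<\infty.
\end{equation}
Take a measurable selection $\sigma\in\partial F(\nabla u)$, which belongs to $L^{p'}$, and set
\[
G_h=H^p(\nabla u_h)-H^p(\nabla u)-p\,\sigma\cdot\nabla(u_h-u)\geq0.
\]
The integral of $\sigma\cdot\nabla(u_h-u)$ over $D$ tends to zero. Its integral over $W_h$, as well as that of $H^p(\nabla u)$, tends to zero with $\gamma$, uniformly in $h$. Together with \eqref{inside}, this gives
\[
\lambda_p^H(\Omega_h)\geq1+{\cal J}(u)+\int_{D\setminus W_h}G_h\,dx-e(\gamma)-o(1)\quad\text{as}\ h\to0,
\]
where $e(\gamma)\to0$ as $\gamma\to0$. Comparing with \eqref{limsup}, we conclude that $\lambda_p^H(\Omega_h)\to1$, that ${\cal J}(u)=0$ and that $G_h\to0$ in measure. By the first step, $u=w/\|w\|_p$. Along a subsequence $G_h\to0$ almost everywhere, and the strict convexity of $F$ then gives $\nabla u_h\to\nabla u$ almost everywhere.
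\end{proof}

\subsection{An almost extremal subsolution}

Fix $\theta\in\s^{n-1}$ and a point $v_0\in\partial H(\theta)$. For $0\le\delta<1$, set
\[
\omega_\delta=\{\nu\in\s^{n-1}:\ v_0\cdot\nu\geq(1-\delta)H(\nu)\}.
\]
Since $\partial K$ is of class $C^1$, we have $\omega_0=\{\theta\}$. For $\delta>0$, the sets $\omega_\delta$ are closed neighborhoods of $\theta$ which shrink to $\{\theta\}$, and $V_H(\omega_\delta)>0$.

\begin{propo}\label{Psub}
For every $c>c_{n,p}$ there are an admissible triple $(D,w,z)$ and $\delta_0>0$ such that
\[
\left|\{x\in D:\ \nabla w(x)\in\overline{C(\omega_\delta)}\}\right|\le c\,V_H(\omega_\delta)\quad\text{for}\ 0\le\delta\le\delta_0.
\]
\end{propo}

\begin{proof}
We define $w$ through the Legendre transform of $-\log w$. For $q\geq0$, let
\[
b(q)=1+(p-1)q^p,\qquad a(q)=\frac{nq^{p-1}}{b(q)},\qquad s(q)=\int_0^q\frac{n(p-1)\tau^{p-2}}{b(\tau)}\,d\tau,
\]
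and let $m=s-a$. The functions $a$, $s$ and $m$ have finite limits at infinity, and $m'=nq^{p-1}b'/b^2$. Extended by zero to $q<0$, the function $m$ is non-decreasing and of class $C^1$. The substitution $r=q^{p-1}$ gives
\begin{equation}\label{cnp}
n\int_0^\infty a^{n-1}s'\,dq=c_{n,p}.
\end{equation}
Let $S$ and $N$ be the primitives of $s$ and $m$ which vanish at $0$. For $\varepsilon\in(0,1)$ to be chosen, define
\begin{equation}\label{psi}
\psi(\xi)=S(q)+\varepsilon N(t),\qquad\text{where}\quad q=H(\xi),\quad t=q-\frac{q-v_0\cdot\xi}{\varepsilon}.
\end{equation}
Whenever $q\geq v_0\cdot\xi$ we have $t\le q$. So the partial derivative of this expression with respect to $q$ satisfies
\[
\alpha:=s(q)-(1-\varepsilon)m(t)\geq a(q)\geq0.
\]

\n\textbf{First step:} The function $\psi$ is strictly convex. Let $H_k$ be as in \ref{P4} and define $\psi_k$ by \eqref{psi} with $q=H_k(\xi)$. Then $\psi_k\geq\psi$, $\psi_k\to\psi$ locally uniformly, $\psi_k\in C^1(\R^n)$ and $\nabla\psi_k(0)=0$. Away from the origin,
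\begin{align}
D^2\psi_k&=s'(q)\,\nabla H_k\otimes\nabla H_k+\alpha\,D^2H_k+\varepsilon m'(t)\,\nabla t\otimes\nabla t\nonumber\\
&\geq s'(q)\,\nabla H_k\otimes\nabla H_k+a(q)\,D^2H_k=\frac n{b(q)}\,D^2F_k.\label{hess}
\end{align}
Hence on each ball $\psi_k-\kappa F_k$ is convex for some $\kappa>0$ independent of $k$. The same holds for $\psi-\kappa F$, and the claim follows. Computing directional derivatives in \eqref{psi}, we also find
\begin{equation}\label{subdiff}
\partial\psi(\xi)=\alpha\,\partial H(\xi)+m(t)v_0.
\end{equation}

\n\textbf{Second step:} We define the triple. By \eqref{subdiff} the function $\psi$ is Lipschitz, and $\psi\geq S(H)$ is coercive. So $D:=-{\rm int}\{\psi^*<\infty\}$ is a bounded convex domain containing $0$. By strict convexity, $\psi^*$ is $C^1$ in $-D$ and its gradient tends to infinity at the boundary \cite[Theorem 26.3]{Roc}. Set
\[
w(x)=e^{-\psi^*(-x)},\qquad\xi(x)=\nabla\log w(x)=\nabla\psi^*(-x),
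\]
so that $-x\in\partial\psi(\xi(x))$. From \eqref{subdiff}, with $q$ and $t$ evaluated at $\xi(x)$,
\[
\psi^*(-x)=qs(q)-S(q)+\varepsilon\left(tm(t)-N(t)\right)\geq\int_0^q\tau s'(\tau)\,d\tau=\frac np\log b(q).
\]
Thus $w\le b(q)^{-n/p}$ tends to zero at $\partial D$, and $H(\nabla w)\le q\,b(q)^{-n/p}$ is bounded. This proves \ref{A}.

Now let $\xi_k(x)=\nabla\psi_k^*(-x)$ and $z_k=\nabla F_k\circ\xi_k$. The field $z_k$ is continuous in $D$ and of class $C^1$ in $D\setminus\{0\}$, where $-Dz_k=D^2F_k(\xi_k)\,D^2\psi_k(\xi_k)^{-1}$. By \eqref{hess},
\[
0\le-\dv z_k\le b(H_k(\xi_k)).
\]
Since $n\geq2$, this holds in the sense of distributions in all of $D$. By \ref{P3}, $\xi_k\to\xi$ pointwise and locally boundedly. So a subsequence of $z_k$ converges weakly$^*$ in $L^\infty_{loc}$ to a field $z$ which satisfies \ref{C}. Passing to the limit in $F_k(\eta)\geq F_k(\xi_k)+z_k\cdot(\eta-\xi_k)$, for $\eta$ in a countable dense set, we get \ref{B}.

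\medskip
\n\textbf{Third step:} We describe the part $\Sigma_\delta$ of $\partial K$ whose normals lie in $\omega_\delta$. Write the points of $\R^n$ as $\tau v_0+y$ with $y\in\theta^\perp$, so that Lebesgue measure is $H(\theta)\,d\tau\,dy$. The points of $\partial K$ whose outer normal $\nu$ satisfies $v_0\cdot\nu>0$ form the graph $\tau=g(y)$ of a concave $C^1$ function on an open convex set, with $g\le g(0)=1$. The tangent plane at such a point meets the line $\R v_0$ at the height
\[
\frac{H(\nu)}{v_0\cdot\nu}=g(y)-y\cdot\nabla g(y).
\]
By concavity this quantity is at least $1$ and is non-decreasing along rays from $y=0$. Therefore $\Sigma_\delta$ is the graph of $g$ over a compact set $Y_\delta$ which is star-shaped about $0$, and
\begin{equation}\label{cap}
V_H(\omega_\delta)=\frac{H(\theta)}n\int_{Y_\delta}(g-y\cdot\nabla g)\,dy\geq\frac{H(\theta)}n\,{\cal H}^{n-1}(Y_\delta).
\end{equation}
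As $\delta\downarrow0$, the compact sets $\Sigma_\delta$ decrease to the face $\Sigma_0=\partial H(\theta)$, on which $g=1$. Hence $\min_{Y_\delta}g\to1$.

\medskip
\n\textbf{Fourth step:} We estimate the volume. The set in the statement is contained in $-\partial\psi(\overline{C(\omega_\delta)})$. By \eqref{subdiff}, each point of $\partial\psi(\overline{C(\omega_\delta)})$ has the form
\[
\tau v_0+\alpha y,\qquad\text{with}\quad y\in Y_\delta,\quad\tau=\alpha g(y)+m(t),\quad(1-\delta/\varepsilon)q\le t\le q.
\]
Since $m$ is continuous and has a finite limit at infinity, as $\delta\to0$ we have, uniformly in $q$, $t$ and $y$,
\[
\alpha=a(q)+\varepsilon m(q)+o(1),\qquad\tau=s(q)+\varepsilon m(q)+o(1).
\]
The function $s+\varepsilon m$ is a homeomorphism from $[0,\infty]$ onto an interval $[0,L]$. Define the continuous function $\beta$ on $[0,L]$ by $\beta\circ(s+\varepsilon m)=a+\varepsilon m$. For small $\delta$ we have $0\le g\le1$ on $Y_\delta$, so $\tau\in[0,L]$ and $\alpha\le\beta(\tau)+o(1)$. As $Y_\delta$ is star-shaped, $\alpha y\in(\beta(\tau)+o(1))Y_\delta$. By Fubini's theorem and \eqref{cap},
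\begin{align*}
\left|\partial\psi(\overline{C(\omega_\delta)})\right|
&\le H(\theta)\,{\cal H}^{n-1}(Y_\delta)\int_0^L(\beta(\tau)+o(1))^{n-1}\,d\tau\\
&\le\left(n\int_0^\infty(a+\varepsilon m)^{n-1}(s'+\varepsilon m')\,dq+o(1)\right)V_H(\omega_\delta).
\end{align*}
By \eqref{cnp}, the first term in the parentheses tends to $c_{n,p}$ as $\varepsilon\to0$. It remains to choose first $\varepsilon$ and then $\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Apply Proposition \ref{Psub} with a constant $c'\in(c_{n,p},c)$, and then Proposition \ref{Pperf}. For $0\le\delta\le\delta_0$, the almost everywhere convergence of the gradients and the reverse Fatou lemma give
\[
\limsup_{j\to\infty}\lambda_p^H(\Omega_j)^{n/p}\mu_{u_j}(\omega_\delta)\le\left|\{x\in D:\ \nabla w(x)\in\overline{C(\omega_\delta)}\}\right|\le c'\,V_H(\omega_\delta).
\]
The last term is less than $c\,V_H(\omega_\delta)$ if $\delta>0$, and also if $\delta=0$ and $V_H(\{\theta\})>0$.
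\end{proof}

\section{Fundamental frequencies for non-smooth anisotropies}\label{sec5}

\subsection{Existence on some domain}

\begin{proof}[Proof of Theorem \ref{T4}]
It is clear that (b) implies (a). If (a) holds, the corresponding solution $u$ of \eqref{EL} is a minimizer with $\mu_u(\Sing(H))=0$, and Theorem \ref{T1} gives (c).

Assume (c) and let $\Omega$ be the interior of $-K$. Let $f(|x|)$ be a positive first eigenfunction of $-\Delta_p$ in $B$ and let $\Lambda=\lambda_{1,p}(B)$. Then $f'<0$ in $(0,1]$ and
\[
\left(r^{n-1}|f'|^{p-1}\right)'=\Lambda r^{n-1}f^{p-1}.
\]
Set $u(x)=f(r)$ with $r=H^\circ(-x)$, so that $u\in W_0^{1,p}(\Omega)$. For almost every $x$, the vector $\nabla u(x)=|f'(r)|\nabla H^\circ(-x)$ is an outer normal to $K$ at $-x/r$, and $H(\nabla u)=|f'(r)|$. By (c), $H$ is differentiable at $\nabla u(x)$ for almost every $x$, and then $\nabla H(\nabla u)=-x/r$ by \ref{P1}. So the field
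\[
H^{p-1}(\nabla u)\nabla H(\nabla u)=-|f'(r)|^{p-1}\,\frac xr
\]
is bounded, and locally Lipschitz away from the origin. Since $x\cdot\nabla r=r$, its divergence is $-r^{1-n}(r^{n-1}|f'|^{p-1})'=-\Lambda u^{p-1}$. Thus $-\Delta_p^Hu=\Lambda u^{p-1}$ weakly in $\Omega$. Testing with $u$ gives $\lambda_p^H(\Omega)\le\Lambda$, and \eqref{FK} gives the opposite inequality. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
In the plane, $\theta\in\Sing(H)$ means that the face $\partial H(\theta)$ is a segment of length $\ell>0$. The triangle with this base and vertex at the origin has area $V_H(\{\theta\})=H(\theta)\ell/2$. Theorem \ref{T1} gives the estimate, and so $\nabla H(\nabla u)$ is undefined on a subset of $\{\nabla u\neq0\}$ of positive measure, for every minimizer $u$. Conversely, if $H\in\mathscr H_P$ is $C^1$ away from the origin, then a minimizer exists and \eqref{EL} is its Euler-Lagrange equation.
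\end{proof}

\subsection{Dependence on the domain for $n\geq3$}

Write $z=(z_1,z_2,z'')$ with $z''\in\R^{n-2}$. Let $H$ be the support function of the symmetric convex body
\[
K=\left\{z\in\R^n:\ |z_1|<3,\quad\left((|z_1|-1)^+\right)^2+z_2^2+|z''|+\frac{|z''|^2}{9-z_1^2}\le1\right\}.
\]
The last summand is convex, because $|z''|^2/\tau$ is convex and non-increasing in $\tau>0$, and $9-z_1^2$ is concave. Consider the sets
\[
I=\{e_2+te_1:\ |t|\le1\},\qquad\Pi=\{\xi:\ \xi_1=0\},\qquad P=\{\xi\in\Pi:\ |\xi''|<\xi_2/2\}.
\]

\begin{lema}\label{L2}
The norm $H$ has the following properties:
\begin{itemize}
\item[(i)] $V_H(\Sing(H))=0$;
\item[(ii)] $H(\xi)=\xi_2$ and $\partial H(\xi)=I$ for every $\xi\in P$;
\item[(iii)] if $\xi\ne0$ and $\partial H(\xi)$ meets $I$, then $H$ is not differentiable at $\xi$.
\end{itemize}
\end{lema}

\begin{proof}
On a non-degenerate segment contained in $\partial K$, each of the four convex summands is affine. So $z_2$ is constant on it. If $z_1$ were constant too, the last summand would force $z''$ to be constant, which is impossible. Hence $z_1$ varies, and the strict concavity of $9-z_1^2$ forces $z''=0$. The first summand now gives $|z_1|\le1$. Thus every segment of $\partial K$ lies in $I\cup(-I)$, and (i) follows from \ref{P1} because $n\geq3$.

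For $\xi\in P$ and $z\in K$, we have $\xi\cdot z\le\xi_2\left(z_2+\frac12(1-z_2^2)\right)\le\xi_2$, with equality on $I$. A face containing $I$ must equal $I$ by the previous paragraph, so (ii) holds.

Finally, the planar section $K\cap\{z''=0\}$ has $C^1$ boundary. So an outer normal $\xi$ to $K$ at any point of $I$, endpoints included, has $\xi_1=0$. Then $I\subset\partial H(\xi)$, which gives (iii).
\end{proof}

We use two known facts about non-negative minimizers, for an even norm $H$ and a bounded convex domain $\Omega$. First, they are positive in $\Omega$, zero on $\partial\Omega$ and Hölder continuous in $\overline\Omega$, with bounds that depend only on $\Omega$, $p$, $\|u\|_p$ and two-sided bounds for $H$ on the sphere \cite[Section 3.1]{MRS}. Second, they are log-concave if $H^p$ is strictly convex \cite[Theorem 1.1]{MRS}.

\begin{proof}[Proof of Theorem \ref{T5}]
The assertion about the interior of $K=-K$ follows from Theorem \ref{T4} and Lemma \ref{L2}(i). Let now $\Omega$ be a bounded convex domain of class $C^1$.

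\medskip
\n\textbf{First step:} We construct a particular minimizer. Take even $H_k$ as in \ref{P4} and positive minimizers $u_k$ of $\lambda_p^{H_k}(\Omega)$ with $\|u_k\|_p=1$. By the facts just recalled, a subsequence converges uniformly to a positive log-concave minimizer $u$ of $\lambda_p^H(\Omega)$. The convex functions
\[
\psi_k(\xi)=\max_{x\in\Omega}\left(\log u_k(x)-\xi\cdot x\right)
\]
converge pointwise to the function $\psi$ defined in the same way from $u$. We claim that on each ball $\psi-\kappa F$ is convex for some $\kappa>0$.

Let $\xi\ne0$ be a point of the ball and let $x$ be a maximum point in the definition of $\psi_k(\xi)$. As in Lemma \ref{L1}, $u_k$ is $C^2$ near $x$. With $A=D^2F_k(\xi)$ and $M=-D^2\log u_k(x)\geq0$, identity \eqref{trace} gives $\tr(AM)\le1/\kappa$, where $\kappa>0$ is independent of $k$ and $\xi$. Hence $M\le(\kappa A)^{-1}$. Using the point $x-\tau\kappa A\eta$ as a competitor, we get
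\[
\psi_k(\xi+\tau\eta)\geq\psi_k(\xi)-\tau\,x\cdot\eta+\frac{\tau^2}2\,\kappa A\eta\cdot\eta+o(\tau^2)
\]
for every $\eta\in\R^n$. So the Alexandroff Hessian of $\psi_k$ is at least $\kappa D^2F_k$ almost everywhere in the ball. The singular part of $D^2\psi_k$ is non-negative and $F_k\in W^{2,1}_{loc}(\R^n)$, so $\psi_k-\kappa F_k$ is convex there. Letting $k\to\infty$ proves the claim.

\medskip
\n\textbf{Second step:} We show that $\nabla u\in P$ on a set of positive measure. For $t>0$, let $B_t\subset P$ be the closed ball of $\Pi$ with center $te_2$ and radius $t/4$. We assert that, for some $t$, the function $\psi$ is not affine on any radius of $B_t$. If $\xi_2$ varies along the radius, this follows from the first step, since $F=\xi_2^p/p$ on $P$. Suppose that for every $t$ the function $\psi$ is affine on a radius orthogonal to $e_2$. As $t\to\infty$, the functions $\psi(t\xi)/t$ converge locally uniformly to the support function of $-\Omega$. The latter is then affine on a segment $[e_2,e_2+\eta]$ with $0\ne\eta\perp e_2$. So some point of $\partial\Omega$ has two different unit normals, a contradiction.

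Fix such a $t$ and a subgradient $y_0\in\Pi$ of $\psi|_\Pi$ at $te_2$. For $y=y_0$, and hence for all $y\in\Pi$ near $y_0$, the function $\psi(\xi)-y\cdot\xi$ is strictly larger on the relative boundary of $B_t$ than at its center. So each such $y$ is a subgradient of $\psi|_\Pi$ at some $\xi\in B_t$, and is therefore the orthogonal projection onto $\Pi$ of an element of $\partial\psi(\xi)$. By the first step and Lemma \ref{L2}(ii),
\[
\partial\psi(\xi)=\partial(\psi-\kappa F)(\xi)+\kappa\,\xi_2^{p-1}I.
\]
Thus the line $y+\R e_1$ meets the compact set $\partial\psi(B_t)$ in a set of positive length. By Fubini's theorem, $|\partial\psi(B_t)|>0$. Since $u$ is log-concave and vanishes on $\partial\Omega$, the relation $-x\in\partial\psi(\xi)$ implies that $x\in\Omega$ and that $\xi$ is a supergradient of $\log u$ at $x$. Hence $\nabla\log u\in P$ almost everywhere in the set $X:=-\partial\psi(B_t)$.

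\medskip
\n\textbf{Third step:} We pass to an arbitrary minimizer $v$, by the convexity argument of \cite{BFK}. Since $H$ is even, we may replace $v$ by $|v|$ and assume that $v>0$. Let $\bar u=(u^p+v^p)^{1/p}\in W_0^{1,p}(\Omega)$. Then
\[
\nabla\log\bar u=\frac{u^p}{\bar u^p}\,\nabla\log u+\frac{v^p}{\bar u^p}\,\nabla\log v,
\]
and convexity gives $H^p(\nabla\bar u)\le H^p(\nabla u)+H^p(\nabla v)$. Since $u$ and $v$ are minimizers, equality holds almost everywhere. So $F$ is affine on the segment joining $\nabla\log u$ to $\nabla\log v$, and it has a common subgradient at these two vectors. Almost everywhere in $X$ this subgradient is a positive multiple of a point of $I$, by Lemma \ref{L2}(ii). There $\nabla v\neq0$ and $\partial H(\nabla v)$ meets $I$. By Lemma \ref{L2}(iii), $H$ is not differentiable at $\nabla v(x)$ for almost every $x\in X$. As $|X|>0$ and $v$ is arbitrary, $\lambda_p^H(\Omega)$ is not a fundamental frequency.
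\end{proof}

\end{document}
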